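# The Hessian-Vector Complexity of a Low-Sensitivity Newton Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) federated Newton methods add Gaussian noise to a damped Newton step, in proportion to its sensitivity. To save memory, one would like to compute the step from Hessian-vector products. We determine how many products are needed if the noise is not to increase. Let $m$ be the number of local records, let $\kappa$ bound the trace of each positive semidefinite per-example Hessian in units of the damping, and put $\Lambda=\log(m/\kappa)$. For a small constant accuracy and for large $\kappa$ and $m/\kappa$, the answer is

$$\Theta\Big(\min\Big\{\sqrt\kappa,\ \kappa^{1/3}+\frac{\Lambda}{\log(e+\Lambda/\kappa^{1/3})}\Big\}\Big).$$

The upper bound holds in every dimension, in exact arithmetic, and exceeds the sensitivity bound of the exact step by one percent. The lower bound holds in dimension at least $(\kappa m)^2$. It covers all solvers that access the Hessian only through products, including randomized solvers whose sensitivity is bounded for every seed. It follows that in high dimension Lipschitz solvers, even with constant $\exp(\kappa^{1/4})$, need $\Theta(\sqrt\kappa)$ products, although $O(\kappa^{1/3})$ suffice without this requirement.

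## Keywords

Differential Privacy, Federated Learning, Newton's Method, Sensitivity, Krylov Methods, Query Complexity

## 1 Introduction

Second-order information can reduce the number of iterations in private convex optimization [13]. The method DP-FedNew of Krouka, Koskela and Kulkarni [16], which builds on FedNew [11], uses it in federated learning with model-sized messages. Each user solves a damped Newton system locally and perturbs the solution. At the record level, the noise is calibrated to a sensitivity bound for the exact solution [16, Lemma 3].

Krouka et al. identify the storage of per-example Hessians as the main limitation of their method. They suggest clipping the features instead and computing the step from Hessian-vector products [16, Section 7]. We ask how far this suggestion can be taken.

Clipping the features of a generalized linear model bounds the trace of the Hessian. The conjugate gradient method (CG) benefits from this. It needs $O(\kappa^{1/3})$ products for constant accuracy [3, 21], whereas the Chebyshev iteration needs order $\sqrt\kappa$. However, the gain comes from adapting to the data, and a sensitivity bound for the exact solution says little about a truncated adaptive iteration. The usual remedy is to solve so accurately that the error is comparable to the sensitivity [12, 15]. We show that this remedy is suboptimal, and that some cost is unavoidable.

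**Our Contributions.** We allow the per-example Hessians to be bounded in any Schatten $p$-norm with $1\le p\le2$. This includes the trace bound ($p=1$) and the Frobenius bound used in [16] ($p=2$). All lower bounds assume product access to the Hessian, a sensitivity bound for every random seed, and dimension at least $(\kappa m)^2$.

- We give a Hessian-free step that essentially retains the sensitivity bound of the exact step (Theorem 4). Its cost exceeds the non-private rate by at most an additive logarithmic term.
- We prove a matching lower bound (Theorem 7). This determines the number of products up to absolute constants, jointly in the conditioning, the accuracy and the sensitivity, over the parameter range of Theorem 9.
- We deduce a polynomial separation between Lipschitz and unrestricted linear solvers in high dimension (Corollary 10). Lipschitz solvers gain nothing from a trace bound.
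- We show that a low-sensitivity solver with a fixed budget cannot exploit right-hand sides that lie in the low part of the spectrum (Theorem 11). For $p=1$ and $m=\kappa^2$, it needs $\Omega(\kappa^{1/3})$ products on systems that CG solves with $O(\log\kappa)$.

## 2 Background

### 2.1 Differential Privacy

Two datasets are neighbors if one is obtained from the other by adding a record. The sensitivity $S$ of a function $y$ is the supremum of $\|y(D)-y(D')\|$ over neighbors. By [4], the release $y(D)+\mathcal N(0,\sigma^2I)$ is $(\varepsilon,\delta)$-DP if and only if

$$\Phi\Big(\frac S{2\sigma}-\frac{\varepsilon\sigma}S\Big)-e^\varepsilon\,\Phi\Big(-\frac S{2\sigma}-\frac{\varepsilon\sigma}S\Big)\le\delta,$$

where $\Phi$ is the standard normal distribution function. The required noise is thus exactly proportional to $S$, and we work with $S$ from here on.

### 2.2 Krylov Methods and Polynomial Approximation

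We write $\|\cdot\|$ for the Euclidean norm and $T_k$ for the Chebyshev polynomial of degree $k$. For a symmetric matrix, $\|H\|_p$ is the $\ell_p$-norm of the eigenvalues. Logarithms are natural. We use three classical facts.

**(F1) The Lanczos process** [20, 22]. With $K$ products one obtains an orthonormal basis $Q$ of $\operatorname{span}\{b,Hb,\dots,H^{K-1}b\}$ and the tridiagonal matrix $J=Q^THQ$. If this space is invariant under $H$, then $Qh(J)Q^Tb=h(H)b$ for every polynomial $h$. Otherwise the identity holds for $\deg h<K$, and $J$ has $K$ distinct eigenvalues. Its characteristic polynomial then minimizes $\|\chi(H)b\|$ over monic $\chi$ of degree $K$.

**(F2) The Markov brothers' inequality** [6]. If $\deg h\le N$, then

$$\max_{[0,\kappa]}|h^{(k)}|\le\frac{(2N^2/\kappa)^k}{(2k-1)!!}\,\max_{[0,\kappa]}|h|.$$

**(F3) Chebyshev's formula** [1]. The best uniform approximation of $1/(1+\lambda)$ on $[0,R]$ by polynomials of degree at most $k$ has error

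$$\frac{R}{2(1+R)}\Big(\frac{\sqrt{1+R}-1}{\sqrt{1+R}+1}\Big)^k .$$

This error is attained with alternating signs at $k+2$ points.

**Stable Solvers.** Without a stability requirement, the product complexity of linear systems is well understood [7, 9, 19]. Under a Schatten norm bound, Liu et al. [17] show that it is $\kappa^{p/(2p+1)}$ up to logarithmic factors in high dimension. Under a spectral norm bound, stability is compatible with acceleration [2]. The trade-off of Chen, Jin and Yu [8] between stability and accuracy is statistical, and does not restrict solvers that are allowed the sensitivity of the exact solution.

For CG itself, Eicke, Louis and Plato [10] show discontinuity on ill-posed problems, and Gratton et al. [14] compute the Jacobian. The closest lower bound to ours is due to Musco, Musco and Sidford [18]. They bound the degree of polynomials that remain accurate when the eigenvalues are perturbed, and they point out that this is not a lower bound for algorithms. We know of no earlier result showing that low sensitivity increases the product complexity of linear systems.

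## 3 The Local Step of DP-FedNew

In each round, user $i$ computes $(H_i+\gamma I)^{-1}b$, where $\gamma$ is the damping and $H_i$ averages per-example Hessians of norm at most $\Delta_H$. We multiply the step by $\gamma$ and put $H=H_i/\gamma$ and $\kappa=\Delta_H/\gamma$. We set both gradient clipping constants to $1$, as in the experiments of [16].

Fix $p\in[1,2]$, $\kappa\ge1$ and an integer $m\ge2$. A *record* is a pair $(H_x,g_x)$ in dimension $d$ with $H_x\succeq0$, $\|H_x\|_p\le\kappa$ and $\|g_x\|\le1$. A dataset $D$ has at most $m$ records and defines the *system*

$$H=\frac1m\sum_{x\in D}H_x,\qquad b=\frac1m\sum_{x\in D}g_x .$$

The normalizer $m$ is fixed, as in [16, Remark 5]. For the cross-entropy loss of a linear model, the trace of a per-example Hessian is at most the squared feature norm. Feature clipping therefore gives $p=1$.

**Definition 1.** *A solver with $K$ products receives $b$, makes at most $K$ adaptive queries $z\mapsto Hz$, and returns a vector $y(H,b)$. It may use a random seed and arbitrary measurable computations.*

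- *It has error at most $\zeta$ if $\mathbb E\|y(H,b)-(I+H)^{-1}b\|\le\zeta$ for every dataset.*
- *It has sensitivity at most $S$ if, for every seed, its outputs on neighboring datasets differ by at most $S$.*

Since $\|(I+H)^{-1}-(I+H')^{-1}\|_p\le\|H-H'\|_p$, the exact step has sensitivity at most

$$S_0=\frac{1+\kappa}{m}.$$

In these units the bound of [16, Lemma 3] is $\frac1m+\frac\kappa{m-\kappa}$, which is at least $S_0$.

In [16] the vector $b$ also contains ADMM variables, which that lemma holds fixed. Our lower bounds set them to zero. Our upper bound uses only $\|b\|,\|b'\|\le1$ and $\|b-b'\|\le1/m$, so it covers any fixed shift followed by projection onto the unit ball. We study one release and make no claim about accounting across rounds.

Throughout, we write

$$\ell=\log(1/\zeta),\qquad N=\sqrt\kappa\,\ell,\qquad a=2+\frac1p,\qquad\tau=N^{2/a}.$$

Up to constants, $N$ is the cost of the Chebyshev iteration and $\tau$ is the non-private rate. For constant $\zeta$, the rate $\tau$ is of order $\kappa^{1/3}$ when $p=1$ and $\kappa^{2/5}$ when $p=2$.

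## 4 A Hessian-Free Step with Low Sensitivity

To inherit low sensitivity, the output need not be close to the exact solution. It is enough that it be close to some function of low sensitivity. We take this function to be a Chebyshev iterate of moderate accuracy, and we evaluate it very accurately with the Lanczos process. Define

$$r(\lambda)=\frac{T_{\lceil N\rceil}(1-2\lambda/\kappa)}{T_{\lceil N\rceil}(1+2/\kappa)},\qquad q_*(\lambda)=\frac{1-r(\lambda)}{1+\lambda}.$$

Since $r(-1)=1$, the function $q_*$ is a polynomial of degree $\lceil N\rceil-1$.

**Algorithm 1** Lanczos evaluation of the Chebyshev step.

1. Input: vector $b$, oracle for $H$, parameters $\kappa,\zeta,K$.
2. If $b=0$, return $0$.
3. Run $K$ Lanczos steps from $b$ to obtain $Q$ and $J$, stopping early if the space becomes invariant.
4. Return $y=Q\,q_*(J)\,Q^Tb$.

The algorithm stores $O(Kd)$ numbers, and line 4 needs no further products. CG differs only in that it uses $(I+J)^{-1}$ in place of $q_*(J)$.

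**Lemma 2.** *Let $\zeta\le10^{-5}$. On $[0,\kappa]$ we have $|q_*(\lambda)-1/(1+\lambda)|\le\zeta/2$ and $|q_*|,|q_*'|\le1+\zeta$. The map $(H,b)\mapsto q_*(H)b$ has sensitivity at most $(1+\zeta)S_0$.*

The next lemma shows that the Lanczos error for a bounded polynomial of degree $N$ decays faster than exponentially after about $\tau$ steps. It combines the interpolation view of Saad [20] with the argument of Winther [23] for CG. Superlinear convergence for matrix functions is also studied in [5].

**Lemma 3.** *Let $\deg q\le N$ and $|q|\le2$ on $[0,\kappa]$. For every system, $K$ Lanczos steps give*

$$\|q(H)b-Qq(J)Q^Tb\|\le2\,(e\tau/K)^{aK}.$$

The two lemmas, the triangle inequality and (F1) give the upper bound.

**Theorem 4.** *Let $\zeta\le10^{-5}$. In exact arithmetic, Algorithm 1 has error at most $\zeta/2+2(e\tau/K)^{aK}$ and sensitivity at most*

$$(1+\zeta)S_0+4\,(e\tau/K)^{aK}.$$

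*If $K\ge\lceil N\rceil$, the terms containing $K$ can be dropped.*

## 5 Lower Bounds

The last term in Theorem 4 does not decrease with $m$. We show that such a term is unavoidable, with the same exponent $aK$.

Projecting the output onto the unit ball increases neither the error nor the sensitivity, so we assume $\|y\|\le1$. Call a system *interior* if $\|H\|_p\le\kappa/2$ and $\|b\|\le1/2$.

### 5.1 Auxiliary Results

For an interior system in a smaller dimension $n$, define

$$Y(H,b)=\mathbb E\big[V^Ty(VHV^T,Vb)\big].$$

Here $V$ is a uniformly random $d\times n$ matrix with orthonormal columns, independent of the seed. We have $V^T(I+VHV^T)^{-1}Vb=(I+H)^{-1}b$, so $Y$ inherits the error bound of the solver.

**Lemma 5.** *Let a solver use $K$ products and have sensitivity at most $S$, where $S\ge1/m$. Let $d\ge16n^2m^2$. For interior systems in dimension $n$ the following hold.*

1. *If $\|b-b'\|\le1/m$, then $\|Y(H,b)-Y(H,b')\|\le S$.*
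2. *If $b,Hb,\dots,H^Kb$ are linearly independent, then $\|Y(H,b)-q(H)b\|\le5S$ for a polynomial $q$ of degree at most $K$. This polynomial depends on the system only through the moments $b^TH^jb$, $j\ge0$.*

The proof uses the resisting oracle of Nemirovsky and Yudin [19] and a random embedding, as in [24]. In high dimension the resisting oracle needs to move a random instance only slightly. Low sensitivity then forces the two outputs to be close.

For a polynomial $q$, write $f_q(\lambda)=1/(1+\lambda)-q(\lambda)$. The next lemma says that if $f_q$ is small on the low part of the spectrum, it must be very large further up.

**Lemma 6.** *Let $K\ge1$ and $R\ge1$. There are distinct points $\lambda_1,\dots,\lambda_{2K+2}\in[0,R]$ and positive weights $\nu_j$ with sum $1$ such that, for all $s>0$ and all $q$ of degree at most $K$,*

$$\sum_{\lambda_j\le s}\nu_j|f_q(\lambda_j)|+2e^{-2K\sqrt{s/R}}\sum_{\lambda_j>s}\nu_j|f_q(\lambda_j)|\ \ge\ \tfrac14e^{-4K/\sqrt R}.$$

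### 5.2 The Worst-Case Complexity

**Theorem 7.** *Let $e^{-\sqrt\kappa}\le\zeta\le10^{-5}$, $1/m\le S\le\zeta$, $\ell/8\le K\le N/384$ and $d\ge(\kappa m)^2$. If a solver with $K$ products has error at most $\zeta$ and sensitivity at most $S$, then $K>\tau/19$ and*

$$S\ \ge\ \min\Big\{\frac{e^{\sqrt N/2}}{1200\,m},\ \Big(\frac{\tau}{33K}\Big)^{aK}\Big\}.$$

The hard system has one eigenvector orthogonal to $b$. The norm bound leaves no room for many large eigenvalues, but this single one can be placed anywhere in a long interval. It does not affect the moments, so we can place it where the polynomial of Lemma 5 is very large. One added record then exposes it, and the solver has to change its polynomial.

**Remark 8.** For $p=1$ and $m\ge1000K$, the conclusion also holds for a solver that is only required to work on Huber regression datasets with features of norm at most one. It suffices that it has error at most $\zeta$ and sensitivity at most $S/(7K)$ on these datasets. The obstruction is therefore present for generalized linear models.

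Combining the bounds gives our main result.

**Theorem 9.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $e^{-\sqrt\kappa}\le\zeta\le10^{-5}$ and*

$$1.01\,S_0\le S\le\min\{\zeta,\ e^{\kappa^{1/4}}S_0\}.$$

*Put*

$$\Psi=\min\Big\{N,\ \tau+\frac{\log(1/S)}{\log\big(e+\log(1/S)/\tau\big)}\Big\}.$$

*In every dimension, Algorithm 1 with $\lceil5\Psi\rceil$ products has error at most $\zeta$ and sensitivity at most $S$. If $d\ge(\kappa m)^2$, every solver with these guarantees needs at least $c\Psi$ products.*

Thus low sensitivity costs only a constant factor as long as $\log(1/S)=O(\tau)$. As $m$ grows further, the advantage over the Chebyshev iteration disappears.

**Corollary 10.** *Let $\kappa,\zeta$ be as in Theorem 9, and let $d$ be sufficiently large in terms of them. Suppose a deterministic solver has error at most $\zeta$ and satisfies*

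$$\|y(H,b)-y(H',b')\|\le e^{\kappa^{1/4}}\big(\|H-H'\|_p+\|b-b'\|\big)$$

*on all systems with $H\succeq0$, $\|H\|_p\le\kappa$ and $\|b\|\le1$. Then it needs at least $cN$ products. With $\lceil N\rceil$ products one can achieve Lipschitz constant $1+\zeta$. Without the Lipschitz requirement, $O(\tau)$ products suffice.*

### 5.3 Easy Systems

In Theorem 9, a polynomial loss requires very large datasets. A different loss appears already when $m$ is polynomial in $\kappa$. Call a system *easy* if $b$ lies in the span of the eigenvectors of $H$ with eigenvalues at most $4\log^2m$.

**Theorem 11.** *Let $m\ge200$, $1\le K\le(\kappa/128)^{1/a}$ and $d\ge(\kappa m)^2$. If a solver with $K$ products has error at most $1/100$ on all easy systems, then its sensitivity exceeds $1/200$.*

On easy systems, the standard CG bound [22] gives error at most $2\exp(-2K/\sqrt{1+4\log^2m})$. This is below $1/100$ for $K\ge6\log m$. Hence CG, stopped after any fixed number of steps between $6\log m$ and $(\kappa/128)^{1/a}$, has sensitivity of constant order. It cannot be combined with noise calibrated to $S_0$ when $m\gg\kappa$.

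Table 1 compares the options. For its second row, a deterministic solver with error $S_0$ has sensitivity at most $3S_0$, so Theorem 9 applies with $\zeta=S=3S_0$. The matching upper bound is the last claim of Corollary 10.

**Table 1:** Hessian-free steps for $p=1$, target accuracy $10^{-5}$, large $\kappa$, $e^{-\sqrt\kappa}\le S_0\le10^{-6}$ and $d\ge(\kappa m)^2$. Here $\Lambda=\log(m/\kappa)$.

| method | products | sensitivity |
|---|---|---|
| Chebyshev iteration | $\Theta(\sqrt\kappa)$ | $\le1.01S_0$ |
| solving to accuracy $S_0$ | $\Theta(\kappa^{1/3}\Lambda^{2/3})$ | $\le3S_0$ |
| CG stopped early | $6\log m$ to $(\kappa/128)^{1/3}$ | $>1/200$ |
| Algorithm 1 (optimal) | $\Theta\big(\kappa^{1/3}+\Lambda/\log(e+\Lambda/\kappa^{1/3})\big)$ | $\le1.01S_0$ |

## 6 Concluding Remarks

With clipped features, the local step of DP-FedNew can be computed without storing Hessians and with almost no extra noise. Algorithm 1 does so with the optimal number of products in high dimension.

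The results have several limits. We assume exact arithmetic and have not optimized the constants. The lower bounds do not cover methods that access individual records, such as stochastic solvers. They also do not cover solvers whose sensitivity bound may fail with small probability over a secret seed. It is open whether the same complexity holds for the latter, and whether the dimension requirement can be made independent of $m$.

## A Proofs of Lemmas 2 and 3 (Upper Bound)

*Proof of Lemma 2.* We have $1+2/\kappa=\cosh(2\operatorname{arsinh}\kappa^{-1/2})$, and $\operatorname{arsinh}t\ge0.88t$ on $[0,1]$. Hence

$$T_{\lceil N\rceil}(1+2/\kappa)\ge\tfrac12e^{1.76\ell}.$$

On $[0,\kappa]$ this gives $|r|\le2\zeta^{1.76}$. By (F2) and $\lceil N\rceil\le2N$, it also gives $|r'|\le16\ell^2\zeta^{1.76}$. Both bounds are at most $\zeta/2$ for $\zeta\le10^{-5}$. The scalar claims follow, since

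$$q_*'=-\frac{r'}{1+\lambda}-\frac{1-r}{(1+\lambda)^2}.$$

Let $(\mu_i,u_i)$ and $(\mu_j',u_j')$ be orthonormal eigensystems of $H$ and $H'$. Then

$$\|q_*(H)-q_*(H')\|_F^2=\sum_{i,j}\big(q_*(\mu_i)-q_*(\mu'_j)\big)^2\langle u_i,u'_j\rangle^2\le(1+\zeta)^2\|H-H'\|_F^2 .$$

As $\|\cdot\|_F\le\|\cdot\|_p$ for $p\le2$, we obtain

$$\|q_*(H)b-q_*(H')b'\|\le(1+\zeta)\big(\|H-H'\|_p+\|b-b'\|\big).\tag{A.1}$$

For neighbors the right side is at most $(1+\zeta)S_0$. □

*Proof of Lemma 3.* If the Krylov space is invariant, the error is zero. Otherwise let $\chi$ be the characteristic polynomial of $J$, whose $K$ distinct roots lie in $[0,\kappa]$. Let $h$ be the polynomial of degree less than $K$ that interpolates $q$ at these roots. By (F1), $Qq(J)Q^Tb=h(H)b$.

The interpolation remainder formula and (F2) give, for $\lambda\in[0,\kappa]$,

$$|q(\lambda)-h(\lambda)|\le\frac{\max_{[0,\kappa]}|q^{(K)}|}{K!}\,|\chi(\lambda)|\le\frac{2(4N^2/\kappa)^K}{(2K)!}\,|\chi(\lambda)|.$$

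Let $\mu_1\ge\dots\ge\mu_K$ be the largest eigenvalues of $H$. The monic polynomial $\prod_j(\lambda-\mu_j)$ vanishes at them. On the rest of the spectrum its absolute value is at most $\prod_j\mu_j$. By the minimality of $\chi$ and the AM–GM inequality,

$$\|\chi(H)b\|\le\prod_{j\le K}\mu_j\le(\kappa K^{-1/p})^K .$$

Since $(2K)!\ge(2K/e)^{2K}$, the error is at most $2(e^2N^2/K^a)^K\le2(e\tau/K)^{aK}$. □

## B Proof of Lemma 5 (Reduction to Polynomials)

**Perturbing interior systems.** An interior system $(H,b)$ is produced by $m-1$ copies of the record $\frac m{m-1}(H,b)$. Adding the record $(0,m(b'-b))$ produces $(H,b')$. Applying this to $(VHV^T,Vb)$ and averaging proves part 1.

Next let $(H,b)$ and $(H',b)$ be interior with $\|H'-H\|_p\le\kappa/m$. Split $H'-H=E_+-E_-$ into its positive and negative parts. Add the record $(mE_+,0)$ to the first dataset and $(mE_-,0)$ to the second. The two resulting systems are equal, so the original outputs differ by at most $2S$.

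Interior systems form a convex set. Subdividing a segment therefore gives, for every seed and all interior $(H,b)$, $(H',b)$,

$$\|y(H,b)-y(H',b)\|\le2S\big(1+m\|H-H'\|_p/\kappa\big).\tag{B.1}$$

**Choosing a basis.** For orthogonal $O$, the matrix $VO$ has the same law as $V$. Hence $Y(OHO^T,Ob)=OY(H,b)$. We may thus assume that $b=\|b\|e_1$ and that $H$ is tridiagonal with $H_{j+1,j}>0$ for $j\le K$.

The vectors $e_1,\dots,e_{K+1}$ are then the Gram–Schmidt orthonormalization of $b,\dots,H^Kb$. So $e_{j+1}=\pi_j(H)b$ for $0\le j\le K$, where $\pi_j$ has degree $j$. The polynomials $\pi_j$, the norm $\|b\|$ and the first $K$ columns of $H$ are determined by the moments.

**The resisting oracle.** Let $g_1,\dots,g_n\sim\mathcal N(0,I_d/d)$ be independent of each other and of the seed. Let $V$ be their Gram–Schmidt orthonormalization, which is uniformly distributed. We construct a second orthonormal frame $U=[u_1,\dots,u_n]$ while running the solver.

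Put $u_1=g_1/\|g_1\|$ and give the solver $\|b\|u_1$. When it makes its query $z_t$, project $g_{t+1}$ onto the orthogonal complement of $u_1,\dots,u_t,z_1,\dots,z_t$. Normalize the result to obtain $u_{t+1}$, and answer with

$$\sum_{i\le t}\langle u_i,z_t\rangle\sum_{j\le t+1}H_{ji}u_j .$$

We may assume that there are exactly $K$ queries, and we call the output $z_{K+1}$. Define the remaining $u_j$ in the same way, orthogonal to the earlier $u_i$ and to $z_1,\dots,z_{K+1}$.

We have $u_i\perp z_t$ for $i>t$, and $H$ is tridiagonal. Every answer therefore equals $UHU^Tz_t$, and so $z_{K+1}=y(UHU^T,Ub)$.

The vector $U^Tz_{K+1}$ is supported on the first $K+1$ coordinates. These coordinates depend on the system only through $\|b\|$ and the first $K$ columns of $H$. Consequently

$$\mathbb E\big[U^Ty(UHU^T,Ub)\big]=q(H)b$$

for a polynomial $q$ of degree at most $K$ that is determined by the moments.

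**Comparing the frames.** Each $u_j$ has the form $Pg_j/\|Pg_j\|$. Here $P$ is an orthogonal projection that is independent of $g_j$ and has corank $k\le2n-2$. We condition on $P$ and use $(1-x)^2\le(1-x^2)^2$ for $x\ge0$. This gives

$$\mathbb E\|u_j-g_j\|^2=\mathbb E\|(I-P)g_j\|^2+\mathbb E(1-\|Pg_j\|)^2\le\frac kd+\frac2d+\frac{k^2}{d^2}\le\frac{4n}d .$$

The same bound holds for the columns of $V$. Thus $\mathbb E\|U-V\|_F\le4n/\sqrt d\le1/m$.

Finally, $Ub=Vb$ and $\|UHU^T-VHV^T\|_p\le\kappa\|U-V\|_F$. By (B.1) and $\|y\|\le1$,

$$\|Y(H,b)-q(H)b\|\le2S\big(1+m\,\mathbb E\|U-V\|_F\big)+\mathbb E\|U-V\|_F\le4S+\frac1m\le5S.\qquad\square$$

## C Proof of Lemma 6

Let $E$ be the error in (F3) for $k=2K$. The ratio appearing there equals $\exp(-2\operatorname{arsinh}R^{-1/2})$. Since $R\ge1$, we get $E\ge\frac14e^{-4K/\sqrt R}$.

Let $\lambda_1<\dots<\lambda_{2K+2}$ be the alternation points, and let $\nu_j$ be proportional to $\prod_{i\ne j}|\lambda_j-\lambda_i|^{-1}$. The functional $F\mapsto\sum_j(-1)^j\nu_jF(\lambda_j)$ is a multiple of a divided difference, so it annihilates polynomials of degree at most $2K$. On the optimal error function it has absolute value $E$. Hence

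$$\sum_j\nu_j|f_h(\lambda_j)|\ge E\qquad\text{whenever }\deg h\le2K.\tag{C.1}$$

If $s\ge R$, take $h=q$. Otherwise put

$$W(\lambda)=T_K\Big(\frac{R+s-2\lambda}{R-s}\Big)\Big/\,T_K\Big(\frac{R+s+2}{R-s}\Big).$$

Then $|W|\le1$ on $[0,s]$. As $\frac{R+s}{R-s}=\cosh(2\operatorname{artanh}\sqrt{s/R})$, we also have $|W|\le2e^{-2K\sqrt{s/R}}$ on $[s,R]$.

Since $W(-1)=1$, the function $h=qW+(1-W)/(1+\lambda)$ is a polynomial of degree at most $2K$. It satisfies $f_h=Wf_q$, and (C.1) gives the claim. □

## D Proof of Theorem 7 (Sensitivity Lower Bound)

**The systems.** Put

$$R=(8K/\ell)^2,\qquad s=\frac{\kappa}{24K^{1/p}}.$$

The hypotheses give

$$1\le R\le\frac\kappa4,\qquad s\ge\frac{16\sqrt\kappa}{\ell}\ge16,\qquad\frac Rs=1536\Big(\frac K\tau\Big)^a.\tag{D.1}$$

Take $\lambda_j$ and $\nu_j$ from Lemma 6. For $\lambda\in[0,R]$, define a diagonal matrix $H_\lambda$ and a vector $b$ with three groups of coordinates.

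1. For each $\lambda_j\le s$, there is the eigenvalue $\lambda_j$, with entry $\sqrt{\nu_j}/3$ in $b$.
2. For $i=0,\dots,K$, there is the eigenvalue $t_i=\frac s2\big(1+\cos\frac{(2i+1)\pi}{2K+2}\big)$, with entry $1/(3\sqrt{K+1})$.
3. The last coordinate has eigenvalue $\lambda$ and entry $0$.

The dimension is $n\le3K+4\le7K$. Let $b'=b+e_n/m$. Since $m\ge1/\zeta\ge10^5$, both vectors have norm below $0.48$. Also

$$\|H_\lambda\|_p\le(6K)^{1/p}s+R\le\kappa/2,$$

so the systems are interior. Lemma 5 applies to them because $4n\le28K\le N\le\kappa$. The $K+1$ distinct nodes $t_i$ give the required linear independence.

**Choosing the last eigenvalue.** The moments of $(H_\lambda,b)$ do not depend on $\lambda$. Lemma 5 therefore gives one polynomial $q$ for all $\lambda$, and

$$\|f_q(H_\lambda)b\|\le\zeta+5S\le6\zeta .$$

By the Cauchy–Schwarz inequality on the first group,

$$\sum_{\lambda_j\le s}\nu_j|f_q(\lambda_j)|\le18\zeta\le\sqrt\zeta/8 .$$

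The right side in Lemma 6 equals $\sqrt\zeta/4$. So some $\lambda_j$ exceeds $s$, and hence $R>s$. By (D.1) and $19^{5/2}>1536$, this proves $K>\tau/19$.

Moreover $2K\sqrt{s/R}=\ell\sqrt s/4$. Lemma 6 thus yields a point $\lambda\in(s,R]$ with

$$|f_q(\lambda)|\ge\tfrac1{16}e^{\ell\sqrt s/4-\ell/2}\ge\tfrac1{16}e^{\ell\sqrt s/8}\ge\tfrac1{16}e^{\sqrt N/2},\tag{D.2}$$

where the last two steps use (D.1). Fix this $\lambda$.

**Adding one record.** Let $\tilde q$ be the polynomial of Lemma 5 for $(H_\lambda,b')$. The two parts of that lemma give

$$\|\tilde q(H_\lambda)b'-q(H_\lambda)b\|\le11S .$$

The last coordinate shows that $|\tilde q(\lambda)|\le11mS$. The second group shows that the root mean square of $\tilde q-q$ over the nodes $t_i$ is at most $33S$.

Expand $(\tilde q-q)(t)=\sum_{k\le K}c_kT_k(2t/s-1)$. By discrete orthogonality, its mean square over the nodes is $c_0^2+\frac12\sum_{k\ge1}c_k^2$. Thus $|c_k|\le33\sqrt2\,S$. Since $T_k(x)\le(2x)^k$ for $x\ge1$,

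$$|\tilde q(\lambda)-q(\lambda)|\le33\sqrt2\,S\sum_{k\le K}(4R/s)^k\le63S\,(4R/s)^K .$$

Together with (D.2), this gives

$$\tfrac1{16}e^{\sqrt N/2}\le1+11mS+63S\,(4R/s)^K .$$

Suppose that $mS\le e^{\sqrt N/2}/1200$. Then the left side is at least $75mS$, which is at least $11mS+64$. Hence $S\ge(4R/s)^{-K}$. Finally, $4R/s=6144(K/\tau)^a\le(33K/\tau)^a$, because $a\ge5/2$. □

*Proof of Remark 8.* Consider the Huber loss with threshold $1$ at the parameter $0$, so that $\Delta_H=1$. A feature $x$ with label $0$ gives the record $(\kappa xx^T,0)$. With label $-2$ it gives $(0,x)$.

Every system used above, including those inside the proof of Lemma 5, has rank at most $2n$, trace at most $\kappa/2+\kappa/m$ and $\|b\|\le0.48$. An eigenvalue $\mu$ can be produced by $\lceil m\mu/\kappa\rceil$ records of the first kind. The vector $b$ can be produced by $\lceil m\|b\|\rceil$ records of the second kind. In total this takes at most $0.98m+14K+2\le m-1$ records.

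In the derivation of (B.1), add $E_+$ and $E_-$ one rank at a time. The intermediate systems obey the same bounds. This takes at most $2n\le14K$ additions, each of which changes the output by at most $S/(7K)$. So (B.1) holds wherever it is used, and the rest of the proof is unchanged. □

## E Proofs of Theorem 9 and Corollary 10

*Proof of Theorem 9.* Write $L=\log(1/S)$ and $x=L/\tau$. Note that $L\ge\ell\ge11.5$.

**Upper bound.** If $\Psi=N$, use the last claim of Theorem 4. Otherwise $K\ge5\tau(1+x/\log(e+x))$. Since $\log t\le\sqrt t$,

$$1+\frac{x}{\log(e+x)}\ge\sqrt{(e+x)/e}.$$

It follows that $K/(e\tau)\ge\sqrt{e+x}$, and so $K\log(K/(e\tau))\ge L$. Therefore $4(e\tau/K)^{aK}\le4S^2\le S/200$. Theorem 4 now gives error at most $\zeta$ and sensitivity at most $(1+\zeta)S/1.01+S/200\le S$.

**Lower bound.** We may assume $K\le N/384$. We have $\tau/\ell\ge(\kappa/\ell)^{1/3}\ge\kappa^{1/6}$. For large $\kappa_0$, this gives $\ell\le\min\{\tau/19,N/384\}$.

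Pad the solver to $K'=\max\{K,\lceil\ell/8\rceil\}$ products. Theorem 7 gives $K'>\tau/19\ge\ell$. Hence $K'=K$ and $K>\tau/19$.

Next, $\sqrt N/2\ge1.6\,\kappa^{1/4}$. For large $\kappa_0$ we therefore have

$$mS\le(1+\kappa)e^{\kappa^{1/4}}<e^{\sqrt N/2}/1200 .$$

Theorem 7 then gives $L\le3K\log(33K/\tau)$. If $K\le L$, the logarithm is at most $5\log(e+x)$, so $K\ge L/(15\log(e+x))$. If $K>L$, this bound is immediate. Together with $K>\tau/19$, it proves the claim. □

*Proof of Corollary 10.* For every $m$, the solver has sensitivity at most $S=e^{\kappa^{1/4}}S_0$. Choose $m$ so large that $S\le\zeta$ and $\Psi=N$. Theorem 9 gives the lower bound for all $d\ge(\kappa m)^2$.

The second claim is (A.1). For the third, take $K=\lceil e^2\tau\rceil$ in Theorem 4. Since $\tau\ge\ell$, the error is at most $\zeta/2+2e^{-2K}\le\zeta$. □

## F Proof of Theorem 11 (Easy Systems)

Suppose the sensitivity is at most $S=1/200$, and note that $S\ge1/m$. Apply Lemma 6 with $R=16K^2$ and $s=4\log^2m$. The factor in front of its second sum is then $2/m$, and its right side is $1/(4e)$.

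Let $H=\operatorname{diag}(\lambda_1,\dots,\lambda_{2K+2})$, so that $\|H\|_p\le64K^a\le\kappa/2$. Define $b$ and $b'$ as follows.

- If $\lambda_j\le s$, then $b_j=b'_j=\sqrt{\nu_j}/2$.
- If $\lambda_j>s$, then $b_j=0$ and $b'_j=\sqrt{\nu_j}/m$.

Both systems are interior, and $\|b-b'\|\le1/m$. The system $(H,b)$ and all its embeddings are easy. All entries of $b'$ are nonzero, and the dimension satisfies $4n\le16K\le\kappa$.

Let $q$ be the polynomial of Lemma 5 for $(H,b')$. We pass from $q(H)b'$ to $(I+H)^{-1}b'$ through $Y(H,b')$, $Y(H,b)$ and $(I+H)^{-1}b$. This gives

$$\|f_q(H)b'\|\le5S+S+\frac1{100}+\frac1m\le0.045 .$$

On the other hand, the Cauchy–Schwarz inequality and Lemma 6 give

$$\|f_q(H)b'\|\ge\sum_j\sqrt{\nu_j}\,b'_j\,|f_q(\lambda_j)|\ge\frac1{8e}>0.045 .$$

This is a contradiction. □
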